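# Small Adversarial Gradient Steps Carry Any Robust Classifier Through Smooth Domain Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradual Domain Adaptation (GDA) is carried out by running stochastic gradient descent (SGD) on deep networks. Its general guarantees, however, concern exact empirical risk minimizers, and they deteriorate as the number of domains grows. We prove that gradient-based adversarial self-training (AST) adapts an *arbitrary* multiclass classifier whenever the unlabeled distribution evolves smoothly. Suppose that a fraction $m_0$ of the source inputs can be attacked at radius $\epsilon$, and that the data travel a distance $\Lambda\in[\epsilon,1]$. With polynomially many domains, samples and attacks, the adversarial target error at radius $\Theta(\epsilon)$ exceeds the clean source error by $O(\Lambda m_0/\epsilon)$. No algorithm does better, even with unlimited data and computation. The bound involves neither the dimension nor any complexity measure or Lipschitz constant of the classifier. For rotating data, we prove a similar bound for plain SGD on all weights, with one unlabeled example per domain. If the classes also expand, however weakly, the limiting error is independent of the path length.

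## 1 Introduction

The inputs of a deployed classifier change over time, and new labels are seldom available. In GDA, the learner receives a source classifier and unlabeled samples from $T$ slowly changing domains. The standard method is gradual self-training [2], which refits the model to its own predictions on each domain. Shi and Liu [1] made the refitting step adversarial. On Rotating MNIST, this raised adversarial accuracy from 6% to 90% and clean accuracy from 90% to 97%.

Existing theory does not account for such results. Let $\epsilon$ be the margin, $\Lambda$ the total distance traveled by the data, and $n$ the sample size per domain. GDA is interesting when $\Lambda\gg\epsilon$. In that regime, the bound of [2], which is for linear models, is exponential in $\Lambda/\epsilon$. For a margin loss, the bound of [3] has an additive term of order $\Lambda/\epsilon$ and is vacuous. The bound of [1] pays a discrepancy and a Rademacher complexity in every domain. All three assume that an empirical risk is minimized globally, whereas the experiments run SGD on a nonconvex objective.

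This paper asks whether gradient steps on an adversarial pseudo-label loss can preserve the accuracy and robustness of a general classifier over many margins of drift. They can, and the reason is simple. A drift that the model is able to undo raises the loss, to first order, only in proportion to the gradient. A gradient step recovers that amount, whatever the loss landscape looks like. Only second-order terms accumulate, and their sum vanishes as the path is sampled more finely.

Our contributions are the following.

- For any classifier and any smooth path of marginals, we bound the adversarial target error of a gradient-based AST method (Theorem 4.2). For a fixed path, the bound *decreases* with $T$. Its leading term is minimax optimal for paths of length between $\epsilon$ and $1$ (Theorem 4.4).
- Under orthogonal drift, we analyze the method of [1] with a smoothed ramp loss and a single SGD step per domain (Theorem 4.6). The guarantee tolerates poisoning of every domain. Under expansion, its limit does not depend on $\Lambda$ (Corollary 4.8).
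- We show that Theorem 4.2 fails if the adversary is removed, or if the small steps are replaced by exact minimization. We also give a target that gradual AST learns in polynomial time, although statistical-query learners with target labels need exponential resources (Section 4.3).

## 2 Preliminaries

### 2.1 Multiclass Classification

Let $\mathcal X$ be the Euclidean unit ball of $\mathbb R^d$, and let $\mathcal Y=\{1,\dots,k\}$. For a distribution $P$ on $\mathcal X\times\mathcal Y$ and a classifier $h:\mathbb R^d\to\mathcal Y$, write

$$R_P(h)=P\big(h(X)\ne Y\big),\qquad \widetilde R^{\epsilon}_P(h)=P\big(\exists x':\ \|x'-X\|\le\epsilon,\ h(x')\ne Y\big).$$

Matrices and linear maps carry the Frobenius (Hilbert–Schmidt) norm unless marked otherwise. All maps and selections are assumed measurable. The letter $C$ denotes universal constants, which we do not optimize.

### 2.2 Gradual Domain Adaptation

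The domains are $P_0,\dots,P_T$, with input marginals $\mu_0,\dots,\mu_T$. The learner has a source classifier $h_0$ and receives $n$ independent unlabeled examples from each $\mu_t$, $t\ge1$.

**Assumption 2.1** (Gradual Shift). For some $p\in[2,\infty]$, there is a coupling $(X_0,\dots,X_T,Y)$ with $(X_t,Y)\sim P_t$ such that each $\|X_t-X_{t-1}\|$ has $L^p$ norm at most $\Lambda/T$.

For $p=\infty$, this is the class-conditional Wasserstein assumption of [2], without label shift.

### 2.3 Adversarial Self-Training

AST trains a model to keep its pseudo-labels under attack. We use three adversarial margins, each with values in $[0,1]$.

**Input margin.** For the fixed classifier $h_0$, let

$$a_y(z)=\min\big\{1,\ \operatorname{dist}(z,\{h_0\ne y\})/\epsilon\big\}.$$

**Score margin.** For a scoring function $f_\theta:\mathbb R^d\to\mathbb R^k$ with induced classifier $h_\theta$, let

$$a_y(\theta;x)=\operatorname{clip}_{[0,1]}\ \min_{\|x'-x\|\le\epsilon}\ \min_{y'\ne y}\ \frac{f_{\theta,y}(x')-f_{\theta,y'}(x')}{\rho}.$$

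Here $1-a_y$ is the adversarial margin loss of [1]. We require the displayed ratio to be continuous in $x'$. As a function of $\theta$, it must be $1/r$-Lipschitz with a $1/r^2$-Lipschitz gradient, for all $\|x'\|\le1+\epsilon$. Every smooth network with bounded weights satisfies this for some $r>0$.

**Weight margin.** For an arbitrary parametrized classifier $h_\theta$ and any $r>0$, let

$$a_y(\theta;x)=\min\big\{1,\ \operatorname{dist}(\theta,\Gamma_{x,y})/r\big\},\qquad \Gamma_{x,y}=\{\theta':\exists x',\ \|x'-x\|\le\epsilon,\ h_{\theta'}(x')\ne y\},$$

where $\theta'$ ranges over the whole ambient parameter space.

In each case, $a=\max_y a_y$ is the margin of the pseudo-label. Our self-training loss is

$$\ell=(1-a^2)^2.$$

For the input margin, $\ell$ is the adversarial 0-1 loss averaged over a random radius in $[0,\epsilon]$.

The gradient $g$ of $\ell$ is computed in the usual way: find the optimal attack, freeze it, and differentiate. The attack is a worst pair $(x',y')$, or a nearest point in the closure of the relevant set. We put $g=0$ when $a\in\{0,1\}$. As in the analysis of [1], attacks are exact.

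The source model enters our bounds through its clean error and its **vulnerable mass**

$$m_0=\mu_0(a<1).$$

## 3 Algorithmic Exploration

**Residual AST.** This method freezes $h_0$ and trains one new input layer per domain. Fix a feature map $\phi$ from $\mathbb R^d$ to a Hilbert space such that $\|\phi\|\le1$ on $\mathcal X$, and such that $\phi$ and $D\phi$ are 1-Lipschitz. Examples are $\phi(x)=x$ and the feature map of the kernel $e^{-\|x-x'\|^2/8}$. The model on domain $t$ is

$$h_t=h_0\circ\Phi_t,\qquad \Phi_0(x)=x,\qquad \Phi_t(x)=\Phi_{t-1}\big(x+A_t\phi(x)\big),$$

where $A_t$ is a linear map. Given $x_1,\dots,x_n\sim\mu_t$, we choose $A_t$ using the input margin as follows.

1. Set $A^1=0$ and $\eta=\epsilon^2e^{-2\Lambda}/(16T)$.
2. For $i=1,\dots,n$, put $\tilde x_i=x_i+A^i\phi(x_i)$ and
$$G_i=\big[D\Phi_{t-1}(\tilde x_i)^\top g(\Phi_{t-1}(\tilde x_i))\big]\otimes\phi(x_i).$$
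Let $A^{i+1}$ be the projection of $A^i-\eta G_i$ onto $\{\|A\|\le\Lambda/T\}$.
3. Draw $A_t$ uniformly from $A^1,\dots,A^n$.

The method uses $nT$ attacks on $h_0$. It also uses $\mathrm{poly}(n,T,d)$ arithmetic operations and evaluations of the kernel and its gradient.

**One-Step AST.** This method trains all weights of a fixed architecture

$$f_\theta(x)=F(Wx;V),\qquad \theta=(W,V)\in\Theta=\{\|W\|\le B\}\times\mathcal V,$$

where $\mathcal V$ is closed and convex and $F$ is arbitrary. Any network takes this form after a dense layer, initialized at the identity, is prepended. Starting from the source weights $\theta_0\in\Theta$, we draw one example $x_t$ from each domain and set

$$\theta_t=\operatorname{Proj}_\Theta\big(\theta_{t-1}-\eta r^2\,g(\theta_{t-1};x_t)\big).$$

Either the score margin or the weight margin may be used. With the score margin and $\epsilon=0$, no attack is needed.

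## 4 Theoretical Analysis

Section 4.1 treats smooth drift, and Section 4.2 treats plain SGD under orthogonal drift. Section 4.3 gives three examples that isolate the role of each ingredient.

### 4.1 Optimal Error Bounds for Arbitrary Classifiers

Our structural assumption concerns only the unlabeled marginals. Let $W_1$ denote the 1-Wasserstein distance.

**Assumption 4.1** (Smooth Marginals). For each $t\ge1$, there is an unknown $A_t^*$ with $\|A_t^*\|\le\Lambda/T$ and

$$W_1\big((\mathrm{id}+A_t^*\phi)_\#\mu_t,\ \mu_{t-1}\big)\le(\Lambda/T)^2.$$

Suppose that $\mu_t$ is the law at time $t/T$ of a flow $\dot x=A(s)\phi(x)$ that stays in $\mathcal X$, with $\|A(s)\|\le\Lambda$. Then the assumption holds with $A_t^*=-\int_{(t-1)/T}^{t/T}A(s)\,ds$, because $\phi$ changes by at most $\Lambda/T$ along one step of a trajectory. With a rescaled Sobolev kernel of order greater than $d/2+2$, every smooth compactly supported vector field has the form $A\phi$. The labeled points need not follow this flow. They only have to satisfy Assumption 2.1.

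Our main result is proved in Appendix A.2.

**Theorem 4.2** (Adversarial Error Bound for Residual AST). *Let $h_0$ be any classifier, let $0<\epsilon\le1$, and suppose that Assumptions 2.1 and 4.1 hold. Put*

$$S=\frac{\Lambda e^{\Lambda}}{\epsilon},\qquad b=m_0+\frac{30S^2}{T}+\frac{8S^2}{n},\qquad \epsilon'=\frac{\epsilon}{2e^{\Lambda}}.$$

*Then Residual AST satisfies*

$$\mathbb E\,\widetilde R^{\epsilon'}_{P_T}(h_T)\ \le\ R_{P_0}(h_0)+b+96\,S\,b^{1-1/p}.$$

*Remark* 4.3. Take $p=\infty$ and $S\ge1$. The excess error is then $O(Sm_0+S^3/T+S^3/n)$. If the source classifier has a hard margin, the excess tends to zero as $n,T\to\infty$ at any relative rate. The clean source error is not amplified. The factor $e^{-\Lambda}$ in the radius is unavoidable, since the flow $\dot x_1=-\Lambda x_1$ shrinks the gap between two classes by that factor.

The term $Sm_0$ cannot be improved. The proof is in Appendix A.3.

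**Theorem 4.4** (Lower Bound). *Let $0<m\le\epsilon\le1/2$, $0<\Lambda\le1$ and $T\ge1$. There are a source domain, a linear classifier $h_0$ with $R_{P_0}(h_0)=0$ and $m_0\le m$, and two domain sequences from that source with the following properties. Both sequences satisfy Assumptions 2.1 and 4.1 with $p=\infty$ and $\phi(x)=x$. Every algorithm, even one that knows $P_0$ and all $\mu_t$ exactly, has expected clean target error at least $\Lambda m/(8\pi\epsilon)$ on one of them.*

For $\epsilon\le\Lambda\le1$ and large $n,T$, the minimax excess error in this range is therefore $\Theta(\Lambda m_0/\epsilon)$. This is the path length times the density of source data at the decision boundary. A gradient method attains it for all classifiers, and nothing better is possible even for linear ones.

**Comparison with Previous Work.** Kumar et al. [2] bound the error by $e^{O(T)}(\alpha_0+\widetilde O(n^{-1/2}))$, where $\alpha_0$ is the source ramp loss and $T>\Lambda/\epsilon$. Wang et al. [3] add terms of order $\Lambda/\epsilon$ and $T/\sqrt n$ to the source loss, and an additive path length persists in later bounds [4, 6]. In Theorem 4.2, the path length is multiplied by a small quantity, and the sampling error does not grow with $T$. Unlike the bound of [1], ours contains no term that depends on the learned intermediate models. Saberi et al. [5] remove the dependence on $T$ by distributionally robust optimization over a known family of distributions, under a compatibility condition. We need no such family, and we do not assume that the intermediate domains are separable.

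In exchange, we require Assumption 4.1, which these works do not, and our bound becomes useful only for polynomially large $T$ and $n$. To our knowledge, it is the first GDA guarantee for gradient training that applies to general classifiers.

### 4.2 Plain SGD Needs One Example per Domain

We next consider an idealization of Rotating MNIST, in which the drift acts orthogonally on the inputs. No new layers are needed, and the factor $e^\Lambda$ disappears.

**Assumption 4.5** (Orthogonal Drift with Poisoning). Each $P_t$ is the image of $P_{t-1}$ under $(x,y)\mapsto(Q_tx,y)$, where $Q_t$ is an unknown orthogonal matrix with $\|Q_t-I\|_{\rm op}\le\Lambda/T$. Given the past, $x_t$ is drawn from any distribution on $\mathcal X$ within total variation distance $\xi$ of $\mu_t$.

**Theorem 4.6** (Adversarial Error Bound for One-Step AST). *Suppose that Assumption 4.5 holds. Put $S=1+B\Lambda/r$, take any*

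$$b\ge\max\big\{m_0,\ S\xi,\ S^2/\sqrt T\big\},$$

*and run One-Step AST with $\eta=S^2/(Tb)$. Then*

$$\mathbb E\,\widetilde R^{\epsilon}_{P_T}(h_{\theta_T})\le R_{P_0}(h_{\theta_0})+CSb.$$

The best choice of $b$ gives excess error $O(Sm_0+S^2\xi+S^3/\sqrt T)$ at the full radius $\epsilon$. The cost of poisoning does not grow with the number of poisoned domains. The proof, in Appendix A.4, shows that AST is slightly biased SGD on a potential that includes the loss on the *true* labels.

The construction behind Theorem 4.4 lets mass slide unnoticed from one class region to another. An expansion condition in the spirit of [7] limits how much mass can be lost in this way.

**Definition 4.7** (Expansion). Let $\kappa\in(0,1]$. We call $P_0$ $\kappa$-expanding if, for every class $j$ and every measurable $E\subseteq\mathbb R^d$,

$$P_0\big(\text{the closed $\epsilon$-ball at $X$ meets both $E$ and $E^c$}\mid Y=j\big)\ \ge\ \kappa\min\big\{P_0(E\mid Y=j),\ P_0(E^c\mid Y=j)\big\}.$$

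**Corollary 4.8** (No Error Accumulation). *In Theorem 4.6, suppose also that $P_0$ is $\kappa$-expanding and that $h_{\theta_0}$ has error at most $1/2$ on each class. Then*

$$\mathbb E\,\widetilde R^{\epsilon}_{P_T}(h_{\theta_T})\le Ckb/\kappa.$$

For $\xi=0$ and the best $b$, this bound tends to $Ckm_0/\kappa$ as $T\to\infty$, however long the path is. The proof is in Appendix A.5.

### 4.3 Three Toy Examples

The following propositions are proved in Appendix A.6. The first gives a mechanism by which AST improves *clean* accuracy under drift, as observed in [1]. An attack detects data approaching the boundary even when the scores are saturated.

**Proposition 4.9** (The Adversary Matters). *For every odd $T$, there are a ReLU network and a rotating sequence of domains in $\mathbb R^2$ on which Residual AST has expected target error at most $C(1/T+1/n)$. If $\ell$ is replaced by any differentiable loss of the scores at the unattacked input, the target error is $1$ for every $n$ and every learning rate.*

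The second shows that no bound like Theorem 4.2 holds for the idealized version of AST.

**Proposition 4.10** (Small Steps Matter). *Let $T\ge5$ and $\epsilon=1/(2T)$. There is a sequence $P_0=\dots=P_T$ on the line, with $R_{P_0}(h_0)=0$ and $m_0=3\epsilon$, on which exact population AST over thresholds with the adversarial 0-1 loss has target error $1/2$.*

The third shows that unlabeled intermediate domains can be more useful to an efficient learner than labeled target data.

**Proposition 4.11** (The Intermediate Domains Matter). *There is a family of problems in $\mathbb R^d$ with Bayes error $0.1$ on which One-Step AST runs in time $\mathrm{poly}(d,T)$ and has expected target error at most $0.1+Cd^3/\sqrt T$. A statistical-query learner with access to the labeled source and labeled target, but not to the intermediate domains, needs $2^{\Omega(d)}$ queries or tolerance $2^{-\Omega(d)}$ to reach error $0.3$.*

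## 5 Related Work

**Self-Training.** Gradient-based self-training has been analyzed for linear models on a fixed mixture distribution [8, 9]. Wei et al. [7] treat deep networks under expansion, assuming global minimization. Test-time adaptation methods [16, 17] take gradient steps on an unlabeled confidence loss, and [17] also perturbs the weights. They resemble One-Step AST, but come without comparable guarantees.

**Gradual Domain Adaptation.** The closest precursor of our argument is the analysis of self-training *without* shift in [2]. It observes that the unlabeled loss does not increase and that this loss limits how many labels can change. We control both quantities under drift, for gradient steps. Proposition 4.9 is related to the example in [2] where unregularized self-training fails to move.

**Adversarial Training and Optimization.** Training on the distance to the boundary follows [12], and joint attacks on inputs and weights follow [13]. Composing small functional-gradient maps is an idea from [14, 15]. Our proofs use the regret inequality of Zinkevich [11] and the Moreau-envelope analysis of Davis and Drusvyatskiy [10]. Work on time-varying nonconvex problems studies stationarity [18] or escape from spurious trajectories [19]. We control the loss itself, together with an error that the algorithm never observes.

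## 6 Conclusion

Small adversarial gradient steps preserve the accuracy and robustness of an arbitrary classifier under smooth drift, at the optimal price on paths of bounded length. Under orthogonal drift, plain SGD with one example per domain suffices. Our bounds hold in expectation and use exact $\ell_2$ attacks. We do not claim that the rates in $n$ and $T$ are optimal. Whether the factor $e^\Lambda$ in $S$ can be removed for long nonlinear paths of bounded distortion remains open.

## References

[1] L. Shi and W. Liu. Adversarial self-training improves robustness and generalization for gradual domain adaptation. NeurIPS, 2023.

[2] A. Kumar, T. Ma and P. Liang. Understanding self-training for gradual domain adaptation. ICML, 2020.

[3] H. Wang, B. Li and H. Zhao. Understanding gradual domain adaptation: improved analysis, optimal path and beyond. ICML, 2022.

[4] Y. He, H. Wang, B. Li and H. Zhao. Gradual domain adaptation: theory and algorithms. arXiv:2310.13852.

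[5] A. H. Saberi et al. Gradual domain adaptation via manifold-constrained distributionally robust optimization. arXiv:2410.14061.

[6] Y. Huang et al. Learning domain trajectories with flow matching for gradual domain adaptation. arXiv:2610.30685.

[7] C. Wei, K. Shen, Y. Chen and T. Ma. Theoretical analysis of self-training with deep networks on unlabeled data. ICLR, 2021.

[8] Y. Chen, C. Wei, A. Kumar and T. Ma. Self-training avoids using spurious features under domain shift. NeurIPS, 2020.

[9] S. Frei, D. Zou, Z. Chen and Q. Gu. Self-training converts weak learners to strong learners in mixture models. AISTATS, 2022.

[10] D. Davis and D. Drusvyatskiy. Stochastic model-based minimization of weakly convex functions. SIAM Journal on Optimization, 2019.

[11] M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. ICML, 2003.

[12] G. W. Ding, Y. Sharma, K. Lui and R. Huang. MMA training: direct input space margin maximization through adversarial training. ICLR, 2020.

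[13] D. Wu, S.-T. Xia and Y. Wang. Adversarial weight perturbation helps robust generalization. NeurIPS, 2020.

[14] A. Nitanda and T. Suzuki. Functional gradient boosting based on residual network perception. ICML, 2018.

[15] Q. Liu and D. Wang. Stein variational gradient descent: a general purpose Bayesian inference algorithm. NeurIPS, 2016.

[16] D. Wang et al. Tent: fully test-time adaptation by entropy minimization. ICLR, 2021.

[17] S. Niu et al. Towards stable test-time adaptation in dynamic wild world. ICLR, 2023.

[18] M. Fahrbach, A. Javanmard, V. Mirrokni and P. Worah. Learning rate schedules in the presence of distribution shift. arXiv:2303.15634.

[19] S. Fattahi et al. On the absence of spurious local trajectories in time-varying nonconvex optimization. arXiv:1905.09937.

[20] A. Blum, M. Furst, J. Jackson, M. Kearns, Y. Mansour and S. Rudich. Weakly learning DNF and characterizing statistical query learning using Fourier analysis. STOC, 1994.

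# Appendix

## A Theory

### A.1 Weak Convexity of the Adversarial Self-Training Loss

We fix $x$ and suppress it. For the input margin, read $\theta=z$, $\Theta=\mathbb R^d$ and $r=\epsilon$.

By definition, $a_y(\theta)>0$ forces the prediction to be $y$, so at most one $a_y(\theta)$ is positive. For the score and weight margins, the prediction is then $y$ on the whole $\epsilon$-ball at $x$. For the input margin, it is $y$ on the open ball of radius $\epsilon a_y(z)$ at $z$.

**Lemma A.1.** *Each $a_y$ is $1/r$-Lipschitz. For each $\theta\in\Theta$, there is a vector $v_y$ with $\|v_y\|\le2a_y(\theta)/r$ such that, for all $u\in\Theta$,*

$$a_y(u)^2\le a_y(\theta)^2+\langle v_y,u-\theta\rangle+2\|u-\theta\|^2/r^2. \tag{1}$$

*Proof.* Infima and clipping preserve Lipschitz constants. If $a_y(\theta)\in\{0,1\}$, take $v_y=0$. Then (1) follows from the Lipschitz bound or from $a_y\le1$.

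Otherwise, freeze an optimal attack at $\theta$. For the input and weight margins, this is a nearest point $\theta^*$, and $a_y(u)^2\le\|u-\theta^*\|^2/r^2$ with equality at $u=\theta$. Expanding the square gives (1) with $v_y=2(\theta-\theta^*)/r^2$.

For the score margin, let $\psi$ be the score ratio at the frozen pair $(x',y')$, so that $\psi(\theta)=a_y(\theta)$. Then

$$a_y(u)^2\le\psi(u)^2=\psi(\theta)^2+2\psi(\theta)\big(\psi(u)-\psi(\theta)\big)+\big(\psi(u)-\psi(\theta)\big)^2.$$

The two regularity conditions give (1) with $v_y=2\psi(\theta)\nabla\psi(\theta)$. $\square$

**Lemma A.2.** *The functions $\ell$ and $\sqrt\ell$ are $2/r$-Lipschitz. The gradient $g$ at $\theta$ satisfies $\|g\|\le\min\{2,4\sqrt{\ell(\theta)}\}/r$, and for all $u\in\Theta$,*

$$\ell(u)\ge\ell(\theta)+\langle g,u-\theta\rangle-6\|u-\theta\|^2/r^2. \tag{2}$$

*Proof.* Let $y$ attain $a(\theta)$, so that $g=-2(1-a(\theta)^2)v_y$. The Lipschitz and norm bounds follow from $\sqrt\ell=1-a^2$ and from $4a(1-a^2)\le2$ on $[0,1]$.

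For $y'\ne y$ we have $a_{y'}(\theta)=0$, so $a_{y'}(u)\le\|u-\theta\|/r$. Hence

$$a(u)^2\le a_y(u)^2+\|u-\theta\|^2/r^2\le a(\theta)^2+\langle v_y,u-\theta\rangle+3\|u-\theta\|^2/r^2.$$

By convexity of $q\mapsto(1-q)^2$,

$$\ell(u)\ge\ell(\theta)-2\big(1-a(\theta)^2\big)\big(a(u)^2-a(\theta)^2\big).$$

Combining the two displays gives (2). $\square$

In particular, (2) holds even if the pseudo-label changes between $\theta$ and $u$.

### A.2 Proof of Theorem 4.2

Write $\delta=\Lambda/T$, $K=e^\Lambda$ and $\sigma=K\delta/\epsilon=S/T$. Let $l_t=\mathbb E\,\ell(\Phi_t(X))$, where $X\sim\mu_t$ is independent of the algorithm. Then $l_0\le m_0$.

**(I). The adapters stay regular.** The map $\mathrm{id}+A_t\phi$ is $(1+\delta)$-Lipschitz, and its derivative is $\delta$-Lipschitz. Thus $\Phi_t$ is $K_t$-Lipschitz, where $K_t=(1+\delta)^t\le K$. By the chain rule, the Lipschitz constant $M_t$ of $D\Phi_t$ satisfies

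$$M_t\le(1+\delta)^2M_{t-1}+\delta K_{t-1}.$$

Since $M_0=0$ and $(1+\delta)^2\ge1+2\delta$, induction gives $M_t\le K_t^2-K_t\le K^2$.

**(II). The unlabeled loss stays small.** Fix $t$, and let $J(A;x)=\ell(\Phi_{t-1}(x+A\phi(x)))$. Replacing $A^i$ by $A_t^*$ moves $\tilde x_i$ by at most $2\delta$. Its image under $\Phi_{t-1}$ therefore moves by at most $2K\delta$, and differs from its linearization by at most $2K^2\delta^2$. By Lemma A.2 and $\epsilon\le1$,

$$J(A^i;x_i)-J(A_t^*;x_i)\le\langle G_i,A^i-A_t^*\rangle+24\sigma^2+\frac{4K^2\delta^2}{\epsilon}\le\langle G_i,A^i-A_t^*\rangle+28\sigma^2. \tag{3}$$

Projection is nonexpansive, so

$$\|A^{i+1}-A_t^*\|^2\le\|A^i-A_t^*\|^2-2\eta\langle G_i,A^i-A_t^*\rangle+\eta^2\|G_i\|^2.$$

Lemma A.2 also gives $\|G_i\|^2\le16K^2J(A^i;x_i)/\epsilon^2$. Summing over $i$ and inserting $\eta$, we obtain

$$\sum_{i=1}^n\langle G_i,A^i-A_t^*\rangle\le\frac{\delta^2}{2\eta}+\frac\eta2\sum_{i=1}^n\|G_i\|^2\le8T\sigma^2+\frac1{2T}\sum_{i=1}^nJ(A^i;x_i). \tag{4}$$

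The example $x_i$ is independent of $(A^i,\Phi_{t-1})$, and $A_t$ is a uniformly chosen iterate. Hence $\frac1n\sum_i\mathbb EJ(A^i;x_i)=l_t$. The function $\ell\circ\Phi_{t-1}$ is $2K/\epsilon$-Lipschitz, so Assumption 4.1 gives

$$\mathbb EJ(A_t^*;x_i)\le l_{t-1}+2K\delta^2/\epsilon\le l_{t-1}+2\sigma^2.$$

Averaging (3) and applying (4) now yields

$$\Big(1-\frac1{2T}\Big)l_t\le l_{t-1}+30\sigma^2+\frac{8T\sigma^2}{n}.$$

Since $(1-\frac1{2T})^T\ge\frac12$, we conclude that

$$l_t\le2b\qquad\text{for all }t\le T. \tag{5}$$

**(III). Few points reach the boundary.** Draw the coupling of Assumption 2.1 independently of the algorithm. Put

$$Z_t=\Phi_t(X_t),\qquad \alpha_t=a(Z_t),\qquad \zeta_t=\|Z_t-Z_{t-1}\|/\epsilon.$$

Then $|\alpha_t-\alpha_{t-1}|\le\zeta_t$. Moreover, $\zeta_t\le K(\|X_t-X_{t-1}\|+\delta)/\epsilon$, so $\|\zeta_t\|_{L^p}\le2\sigma$. Consider the events

$$E_1=\{\alpha_0<1\},\qquad E_2=\{\max_t\zeta_t>\tfrac12\},\qquad E_3=\{\alpha_0=1,\ \min_t\alpha_t\le\tfrac12\}.$$

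We have $\Pr(E_1)=m_0$. Since $p\ge2$, Markov's inequality gives $\Pr(E_2)\le16T\sigma^2=16S^2/T$.

On $E_3$, take the first time at which $\alpha_t\le1/2$, and the last earlier time at which $\alpha_t>3/4$. The steps between these two times show that

$$\sum_{t=1}^T\zeta_t\,\mathbb 1[\alpha_t\le3/4]\ge1/4.$$

If $a\le3/4$, then $\ell\ge1/6$. So (5) gives $\Pr(\alpha_t\le3/4)\le12b$. By the inequalities of Markov and Hölder,

$$\Pr(E_3)\le4T\cdot2\sigma\,(12b)^{1-1/p}\le96\,S\,b^{1-1/p}.$$

Outside $E_1\cup E_2\cup E_3$, the classifier $h_0$ is constant on the closed $\epsilon/2$-ball at each $Z_t$, and this ball contains $Z_{t+1}$ when $t<T$. Hence $h_0$ equals $h_0(X_0)$ on the ball at $Z_T$. Since $\Phi_T$ is $K$-Lipschitz, $h_T$ equals $h_0(X_0)$ on the $\epsilon'$-ball at $X_T$. An adversarial error then requires $h_0(X_0)\ne Y$. Adding the four probabilities, and using $m_0+16S^2/T\le b$, proves the theorem. $\square$

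### A.3 Proof of Theorem 4.4

Work in $\mathbb R^3$, and put $\beta=m/(2\epsilon)$. Let $\mu_0$ spread mass $\beta$ uniformly on the unit circle in the plane $x_3=0$, and split the remaining mass equally between $(0,0,\pm1)$. Let $h_0(x)=\operatorname{sgn}(x_1+x_3)$ and $Y=h_0(X)$. The two atoms lie at distance $1/\sqrt2>\epsilon$ from the boundary, so

$$m_0=\beta\cdot\tfrac2\pi\arcsin(\sqrt2\,\epsilon)\le\sqrt2\,\beta\epsilon\le m.$$

In the first sequence, nothing moves. In the second, every step applies the rotation $Q$ by angle $\Lambda/(2T)$ about the third axis. Since $\|Q^\top-I\|\le\Lambda/T$, both sequences satisfy both assumptions.

All marginals equal $\mu_0$, so the output of an algorithm has the same law under the two sequences. The two target labelings disagree on two arcs of angle $\Lambda/2$, whose total mass is $\beta\Lambda/(2\pi)$. The two expected errors sum to at least this mass. One of them is therefore at least $\Lambda m/(8\pi\epsilon)$. $\square$

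### A.4 Proof of Theorem 4.6

Rescale the parameters so that $r=1$. Put $\delta=S/T$ and $\nu=\delta^2/\eta+\eta\xi^2$. The conditions on $b$ give

$$T\eta^2\le1,\qquad T\nu\le2b,\qquad \eta^2\le b,\qquad \xi\le b,\qquad \delta^2\le\nu. \tag{6}$$

Set $Q_{T+1}=I$ and $P_{T+1}=P_T$. The linear isometry $\tau_t(W,V)=(WQ_t^\top,V)$ maps $\Theta$ onto itself and moves each point of $\Theta$ by at most $\delta$. We have $f_{\tau_t\theta}(Q_tx)=f_\theta(x)$, and $Q_t$ maps $\epsilon$-balls to $\epsilon$-balls. Hence both margins satisfy

$$a_y(\tau_t\theta;Q_tx)=a_y(\theta;x). \tag{7}$$

**(I). A potential that uses the true labels.** Let $\chi(\theta;x,y)=\max\{0,1-4a_y(\theta;x)^2\}$ and $c=-4v_y\mathbb 1[a_y(\theta;x)<1/2]$. By (1),

$$\chi(u)\ge\chi(\theta)+\langle c,u-\theta\rangle-8\|u-\theta\|^2.$$

If $c\ne0$, then $0<a_y<1/2$. In that case $a=a_y$, $\ell\ge1/2$ and $\|c\|\le4$. Thus the unlabeled loss dominates the labeled gradient pointwise:

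$$\|c\|\le8\ell. \tag{8}$$

Write $L_t=\mathbb E_{\mu_t}\ell$, $\Psi_t=\mathbb E_{P_t}\chi$ and $\lambda_t=L_t(\theta_{t-1})$. For $0\le s\le1/4$ and $1\le t\le T+1$, define

$$H_t=L_t+s\Psi_t,\qquad N_t^s=\min_{u\in\Theta}\big\{H_t(u)+16\|u-\theta_{t-1}\|^2\big\}.$$

Let $\hat u$ be a minimizer, and put $\Delta=\hat u-\theta_{t-1}$. We record three facts:

$$\lambda_t\le2N_t^0,\qquad N_1^s\le m_0+s\Psi_0(\theta_0)+16\delta^2,\qquad s\,\widetilde R^\epsilon_{P_T}(h_{\theta_T})\le N_{T+1}^s. \tag{9}$$

The first follows from $\sqrt{\lambda_t}\le\sqrt{L_t(\hat u)}+2\|\Delta\|$, which holds because $\sqrt\ell$ is 2-Lipschitz. The second follows from (7) by taking $u=\tau_1\theta_0$. For the third, take $t=T+1$. An adversarial error at $(x,y)$ forces $a_y(\theta_T;x)=0$, so $a_y(\hat u;x)\le\|\Delta\|$ and $\chi(\hat u;x,y)+4\|\Delta\|^2\ge1$. Integrate this inequality and multiply by $s$.

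**(II). One step.** Fix $t\le T$. Write $g=g(\theta_{t-1};x_t)$, and let $\mathbb E_t$ denote expectation given the past. Use $\tau_{t+1}\hat u$ as a competitor in $N_{t+1}^s$. By (7) and nonexpansiveness of the projection,

$$N_{t+1}^s\le H_t(\hat u)+16\big\|\Delta+(\tau_{t+1}\hat u-\hat u)+\eta g\big\|^2\le U_t,$$

where

$$U_t=N_t^s+32\delta\|\Delta\|+32\delta^2+32\eta\langle\Delta,g\rangle+32\eta^2\|g\|^2.$$

Let $\bar g$ and $\bar c$ be the means of $g$ and $c$ under $P_t$, at $\theta_{t-1}$. Inequality (2) and its analogue for $\chi$ give

$$H_t(\hat u)\ge H_t(\theta_{t-1})+\langle\bar g+s\bar c,\Delta\rangle-8\|\Delta\|^2.$$

Minimality gives $H_t(\hat u)+16\|\Delta\|^2\le H_t(\theta_{t-1})$. Together, these yield $\langle\bar g+s\bar c,\Delta\rangle\le-8\|\Delta\|^2$. Using (8), the bounds on $\|g\|$ and the total variation assumption, we get

$$\mathbb E_t\langle\Delta,g\rangle\le-8\|\Delta\|^2+(8s\lambda_t+4\xi)\|\Delta\|,\qquad \mathbb E_t\|g\|^2\le16\lambda_t+4\xi.$$

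The terms of $\mathbb E_tU_t-N_t^s$ that involve $\Delta$ are therefore at most

$$32\Big[(\delta+8\eta s\lambda_t+4\eta\xi)\|\Delta\|-8\eta\|\Delta\|^2\Big]\le\frac{(\delta+8\eta s\lambda_t+4\eta\xi)^2}{\eta}.$$

Consequently,

$$\mathbb E_tN_{t+1}^s\le\mathbb E_tU_t\le N_t^s+C\big(\nu+\eta^2(\lambda_t+\xi)+\eta s^2\lambda_t^2\big). \tag{10}$$

**(III). The unlabeled loss is small in mean square.** Take $s=0$, and put $M_t=N_t^0+\eta^2+\xi$. Then $0\le M_{t+1}\le U_t+\eta^2+\xi$. By (9) and (10),

$$\mathbb E_tM_{t+1}\le\mathbb E_t[U_t+\eta^2+\xi]\le(1+C\eta^2)M_t+C\nu. \tag{11}$$

Since $16\|\Delta\|^2\le N_t^0$ and $\|g\|\le2$,

$$\operatorname{Var}_t(U_t)\le C\eta^2\big(\|\Delta\|^2+\eta^2\big)\,\mathbb E_t\|g\|^2\le C\eta^2M_t^2.$$

Adding this to the squared conditional mean and enlarging $C$ gives

$$\mathbb E_tM_{t+1}^2\le\big((1+C\eta^2)M_t+C\nu\big)^2.$$

By Minkowski's inequality, $\|M_{t+1}\|_{L^2}\le(1+C\eta^2)\|M_t\|_{L^2}+C\nu$. By (6) and (9), $M_1\le Cb$. Iterating with (6), we obtain

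$$\|\lambda_t\|_{L^2}\le2\|M_t\|_{L^2}\le Cb\qquad(1\le t\le T+1). \tag{12}$$

**(IV). The true error is small.** Now take $s=1/(4S)$. This does not change the iterates, because $s$ appears only in the analysis. Sum (10) over $t$, and use (6), (9), (12) and $T\eta s^2=1/(16b)$. The result is

$$\mathbb EN_{T+1}^s\le s\Psi_0(\theta_0)+Cb.$$

The loss $\chi$ vanishes at correctly classified points with $a=1$, so $\Psi_0(\theta_0)\le R_{P_0}(h_{\theta_0})+m_0$. Dividing by $s$ and applying the last inequality in (9) completes the proof. $\square$

### A.5 Proof of Corollary 4.8

Keep the notation of Appendix A.4. We may assume $b\le1/8$, since the claim is trivial otherwise. Then $\eta\le1/8$ and $\delta\le1/8$. Put $\lambda_0=L_0(\theta_0)\le b$.

By (11), the process $(1+C\eta^2)^{-t}M_t+C\nu(T+1-t)$ is a nonnegative supermartingale. Ville's inequality and (6) give

$$\Pr\Big(\max_{0\le t\le T+1}\lambda_t>w\Big)\le Cb/w\qquad\text{for all }w>0. \tag{13}$$

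Fix a class $j$ with probability $\pi_j>0$. Let $q_t$ be the error of $\theta_{t-1}$ on class $j$ under $P_t$, and let $q_0$ be that of $\theta_0$ under $P_0$. Expansion is invariant under orthogonal maps, and $\ell=1$ wherever the prediction is not constant on the $\epsilon$-ball. Hence

$$\kappa\pi_j\min\{q_t,1-q_t\}\le\lambda_t.$$

The number $q_{t+1}$ is also the class-$j$ error of $\tau_{t+1}^{-1}\theta_t$ under $P_t$. This parameter lies within $2\eta+\delta\le1/2$ of the one that defines $q_t$, so only points with $a\le1/2$ can change label. These points have $\ell\ge1/2$, and therefore

$$\pi_j|q_{t+1}-q_t|\le2\lambda_t.$$

Suppose that $\max_t\lambda_t\le\kappa\pi_j/8$. Then $q_t$ avoids $(1/8,7/8)$ and changes by at most $1/4$ per step. Since $q_0\le1/2$, it never exceeds $1/8$, and so $\pi_jq_{T+1}\le\lambda_{T+1}/\kappa$. By (12) and (13),

$$\mathbb E[\pi_jq_{T+1}]\le\frac{Cb}{\kappa}+\pi_j\cdot\frac{Cb}{\kappa\pi_j}.$$

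Sum over $j$. The adversarial error exceeds the clean error by at most $\mu_T(a=0)\le\lambda_{T+1}$, whose expectation is at most $Cb$. $\square$

### A.6 Proofs of Propositions 4.9–4.11

*Proof of Proposition 4.9.* Let $Y$ be uniform on $\{\pm1\}$, and let $X_t=Y(\cos\frac{\pi t}T,\sin\frac{\pi t}T)$. Use the score $\operatorname{clip}_{[-1,1]}(2Tx_1)$, which is computed by two ReLU units. Its classifier is $h_0=\operatorname{sgn}x_1$. Theorem 4.2 applies with $\phi(x)=x$, $\Lambda=5$, $\epsilon=1$, $p=\infty$ and $m_0=0$, and this gives the first claim.

Since $T$ is odd, $|\cos(\pi t/T)|\ge\sin(\pi/(2T))\ge1/T$ for every $t$. The score is thus constant near every data point of every domain. Any differentiable loss of this score has zero gradient in $A$ at $A=0$. By induction, every $A_t$ is zero. The output is $h_0$, which misclassifies every target point. $\square$

*Proof of Proposition 4.10.* Let $X$ have density $2(1-x)$ on $[0,1]$, and let $Y=h_0(X)=\operatorname{sgn}(X-1/4)$. Then $m_0=3\epsilon$.

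Suppose that the teacher has threshold $w$, with $2\epsilon\le w<1-2\epsilon$. A student with threshold $w'$ has adversarial pseudo-label risk

$$\mu_0\big([\min\{w,w'-\epsilon\},\ \max\{w,w'+\epsilon\}]\big).$$

This is nonincreasing for $w'\le w-\epsilon$. It is strictly decreasing on $[w-\epsilon,w+\epsilon]$, because the density decreases. For $w'>w+\epsilon$, it exceeds its value at $w+\epsilon$. The unique minimizer is therefore $w+\epsilon$, as in the Gaussian computation of [1]. After $T$ rounds the threshold is $3/4$, and the error is $\mu_0([1/4,3/4])=1/2$. $\square$

*Proof of Proposition 4.11.* Let $d\ge4$ be even, and let $X$ be uniform on $\{\pm d^{-1/2}\}^d$. The source label is $\operatorname{sgn}\prod_{i\le d/2}X_i$, flipped independently with probability $0.1$.

For an unknown set $J\subseteq\{1,\dots,d\}$ of size $d/2$, choose an even permutation that maps $\{1,\dots,d/2\}$ onto $J$. Its matrix lies in $SO(d)$, so it has a real orthogonal $T$-th root $Q$ with $\|Q-I\|_{\rm op}\le\pi/T$. Set every $Q_t=Q$. The target is the uniform distribution on the same cube, labeled by the noisy parity on $J$.

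Use the model $h_W(x)=\operatorname{sgn}\prod_{i\le d/2}(Wx)_i$, with $W_0=I$ and $B=\sqrt d$. Take the weight margin with $\epsilon=0$ and $r=d^{-1/2}$. Since all inputs are unit vectors,

$$a(W;x)=\min\Big\{1,\ \min_{i\le d/2}|(Wx)_i|/r\Big\}.$$

An optimal attack projects a minimizing row of $W$ onto $x^\perp$, so each step takes $O(d^2)$ operations. Here $m_0=0$ and $S=1+\pi d$, and Theorem 4.6 gives the upper bound.

For the lower bound, we use the following result of [20]. Suppose that a class contains $N$ pairwise uncorrelated $\pm1$-valued functions under a fixed distribution, with $N$ sufficiently large. Then learning it to error $1/4$ by statistical queries of tolerance $N^{-1/3}$ takes $\Omega(N^{1/3})$ queries.

The $\binom d{d/2}=2^{\Omega(d)}$ target parities are pairwise uncorrelated, and the source does not depend on $J$. A query about the noisy labels can be simulated by a query about the noiseless ones. Finally, target error at most $0.3$ means disagreement at most $1/4$ with the parity. The claim follows. $\square$
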